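# Graph Partitioning in Linear Time with the Optimal Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm for the planted bisection model that runs in $O(n+m)$ time and is not told the edge probabilities. Its probability of missing the planted solution is at most $1+o(1)$ times that of the best estimator with known parameters and unlimited time, uniformly over all $0<r<p<1$. When the parameters are given, the same algorithm solves the NP-hard Most Likely Partition problem with failure probability $n^{-\Omega(S)}$, where $S\ge 0.9\ln n$ is the signal strength. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm improves the order of this exponent.

## 1 Introduction

We study how reliable a linear-time partitioning algorithm can be. For recovering a planted bisection, we show that it can be asymptotically as reliable as exhaustive search.

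We begin with the model. Let $V=\{1,\dots,2n\}$. A *partition* is a vector $z\in\{\pm1\}^V$, identified with $-z$. It is a *bisection* if its entries sum to zero. The *planted solution* $\sigma$ is a uniformly random bisection. Each pair $i,j$ becomes an edge of $G$ independently, with probability $p$ if $\sigma_i=\sigma_j$ and $r$ otherwise, where $0<r<p<1$. (A fixed planted solution reduces to this model by renumbering the vertices at random.) We write $m$ for the number of edges. The *likelihood* $L(z)$ is the probability that this rule produces $G$ from $z$.

Two optimization problems go with the model.

**Most Likely Partition Problem**
Input: $G$, $p$ and $r$.
Task: Maximize $L(z)$ over all partitions $z$.

**Graph Bisection Problem**
Input: $G$.
Task: Minimize the number of cut edges over all bisections.

Onsjö and Watanabe [OW05, Theorem 1] proved that two rounds of belief propagation, given $p$ and $r$, find $\sigma$ deterministically in $O(n+m)$ time with probability at least
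$$1-2n\exp\big(-\epsilon_1 n(p-r)^4/p^2\big).$$
Their version for unknown parameters takes $O((n+m)\log n)$ time.

To state our improvement, put
$$I=-2\ln\Big(\sqrt{pr}+\sqrt{(1-p)(1-r)}\Big),\qquad S=nI .$$
Let $\mathrm{Err}^*$ be the least probability of missing $\sigma$ over all estimators, including those that know $p,r$ and use unlimited time. Our algorithm `LinearPart` is deterministic, reads only $G$, and takes $O(n+m)$ time on every input. Throughout, $c$, $C$ and $n_0$ denote positive absolute constants.

**Theorem 1.** For all $n\ge n_0$ and all $0<r<p<1$,
$$\Pr[\texttt{LinearPart}\text{ misses }\sigma]\ \le\ (1+n^{-1/50})\,\mathrm{Err}^* .$$
If $S\ge0.9\ln n$, the factor improves to $1+e^{-S/5}$. In particular,
$$\Pr[\texttt{LinearPart}\text{ outputs }\sigma]\ \ge\ 1-Cn^2e^{-2(n-1)I}.$$

The earlier bound needs $(p-r)^2/p$ to be at least of order $\sqrt{(\ln n)/n}$. Since $I\ge(p-r)^2/(4p)$, ours needs only order $(\ln n)/n$. By the first inequality, the algorithm succeeds with high probability whenever any estimator does. It also has the optimal limiting success probability inside the critical window. Above the window, its failure probability has the optimal exponent, polynomial factor and leading constant.

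Given $p$ and $r$, a change in the last line of the algorithm solves the Most Likely Partition problem. It does so far more reliably than $\sigma$ can be recovered, and also somewhat below the recovery threshold $S\sim\ln n$.

**Theorem 2.** If $n\ge n_0$ and $S\ge0.9\ln n$, this version outputs a most likely partition with probability at least $1-n^{-cS}$.

On dense graphs the order of this exponent is optimal, for every growth rate of $S$ from $\ln n$ to $n$.

**Theorem 3.** Assume the randomized Exponential Time Hypothesis. Let $p,r$ be rational numbers computable from $n$ in time $n^{O(1)}$, with $2/3\le r<p\le9/10$ and $S\ge3\ln n$. For every randomized polynomial-time algorithm for the Most Likely Partition problem there is a constant $C'$ such that it fails with probability at least $n^{-C'S}$ for infinitely many $n$.

### 1.1 Related Works

The recovery threshold was found by Abbe, Bandeira and Hall [ABH16] and by Mossel, Neeman and Sly [MNS16]. The latter treat all densities, in time linear up to logarithmic factors. At logarithmic degrees, the randomized algorithm of Wang, Zhou and So [WZS20] takes $O(n\log^2n/\log\log n)$ time and fails with probability $n^{-\Omega(1)}$. Hajek, Wu and Xu [HWX16] prove such a failure bound for semidefinite programming, and note that maximum likelihood could have a better exponent.

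Linear time is achieved by Condon and Karp [CK01] for $p-r\ge n^{-1/2+\epsilon}$, and by Feldman, Perkins and Vempala [FPV15] with a constant-factor loss in density. Abbe and Sandon [AS15] reach the threshold in almost linear time without knowing the parameters. What distinguishes Theorem 1 from these fast algorithms is chiefly its failure probability.

Another line of work optimizes the expected fraction of misplaced vertices, first in the exponent [ZZ16, GMZZ17] and then up to constant factors [ZL20, Zho26]. Through Markov's inequality these results give failure bounds of about $ne^{-S}$, the square root of ours. We know of no earlier polynomial-time algorithm proved to be within a constant factor of $\mathrm{Err}^*$ for all $p,r$.

Coja-Oghlan [Coj06] finds and certifies a minimum bisection in polynomial time, with probability $1-o(1)$, when $n(p-r)\ge C\sqrt{np\ln(np)}$. His range includes sparse graphs outside the range of Theorem 2, and our algorithm gives no certificate.

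Several of our ingredients are borrowed.

- Comparing the two vertices of a couple, in successive phases, is from [CK01]. Fresh edges for each iteration are used there and in [FPV15].
- Our subroutine `TwoRounds` is a centered form of the algorithm of [OW05].
- Repeated voting followed by exact search on the doubtful vertices follows Alon and Kahale [AK97] and [Coj06].
- The observation that vertices with a weak majority are few and poorly connected is used in [MNS16].

## 2 Our Algorithm

Write $N=2n$ and $u=\lfloor n^{0.11}\rfloor$. Let $A$ be the adjacency matrix, and let $M_a$ have zero diagonal and off-diagonal entries $A_{ij}-a$. The sign function $\mathrm{sg}$ has $\mathrm{sg}(0)=0$. Figure 1 states the algorithm.

```
program LinearPart(G);
begin
  for Seed in {Walk, TwoRounds} do {   % a pass is abandoned after C(n+m) steps
    1. run Seed to get a list of vectors;
       choose x in the list and a bisection z maximizing z^T A x;
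    2. a <- m / (n(2n-1));
       repeat ceil(log2 N)+1 times: z <- sg(M_a z), with 0 replaced by +1;
    3. order the vertices by increasing score f_i = z_i (M_a z)_i;
       record z;
       for each prefix U with |U| <= u and each 0 <= j <= |U|:
         record Complete(U,j);
       if moving one vertex can make z a bisection,
         record such a bisection with the smallest cut;
  }
  output a recorded bisection with the smallest cut (any bisection if none);
  % For Theorem 2, output a recorded partition of largest likelihood.
end-program
```
Figure 1: The partition algorithm

**Walk.** Group the vertices into *couples* $(2i-1,2i)$. Let $K=\lceil\kappa\ln n\rceil$ for a small constant $\kappa$, and let $J$ be the largest integer with $16^J\le\max(1,m/(n\ln n))$. For each *level* $j=0,\dots,J$ in turn, set aside $2\cdot4^jK+1$ new disjoint *blocks*, each of
$$b_j=\lfloor n/(6\cdot8^jK)\rfloor$$
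couples. This uses at most $n$ couples in total.

The walk visits the levels in the order $J,\dots,0$. Within a level it follows an Euler circuit of the complete graph on the blocks, starting at the first block. One further step leads to the next level. Thus no pair of blocks is used twice.

The state is a vector $x\in\{-1,0,1\}^V$ supported on the current block. The *default* state has values $(1,-1)$ on every couple of the block, and the walk starts in it. In a step, each couple $(i,i')$ of the next block receives
$$x'_i=-x'_{i'}=\mathrm{sg}\big((Ax)_i-(Ax)_{i'}\big).$$
If fewer than a tenth of the couples receive nonzero values, the state is *reset* to the default. The subroutine returns its last state.

**TwoRounds.** Let $\Lambda$ consist of the first $\lceil n/\ln n\rceil$ vertices. Call the next $\lceil\ln n\rceil$ vertices *roots*, and let $B$ be the rest. For each root $o$, let $y\in\mathbb R^B$ be the row $(A_{oj})_{j\in B}$ minus its average. Return the vector with $x_i=\mathrm{sg}(\sum_{j\in B}A_{ij}y_j)$ on $\Lambda$ and zero elsewhere.

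**Complete$(U,j)$.** This subroutine relabels $U$ with exactly $j$ plus signs and keeps $z$ outside $U$. The case $j=0$ is trivial. Otherwise put $h_i=\sum_{l\notin U}A_{il}z_l$ for $i\in U$, and let $h^*$ be the $j$-th largest of these numbers. Consider three subsets of $U$:

- $Q_1$, the vertices adjacent to another vertex of $U$;
- $Q_2$, the vertices nonadjacent to some other vertex of $U$;
- $Q_3=\{i\in U:|h_i-h^*|\le2|U|\}$.

If all three have more than $0.1\log_2n$ elements, return nothing. Otherwise let $Q$ be the smallest. Try every labeling of $Q$, giving the remaining plus signs to the vertices of $U\setminus Q$ with the largest $h_i$. Return a feasible result with the smallest cut.

**A Remark on the Implementation.** We use adjacency lists and words of $O(\log n)$ bits. Let $\deg(X)$ denote the sum of the degrees in $X$.

- After the edges are bucketed by pairs of blocks, `Walk` uses each edge at most once. It takes $O(m+\sum_j16^jK^2b_j)=O(m+n\ln n)$ time.
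- `TwoRounds` takes $O(n+\deg(\Lambda))$ time per root.
- For a given $x$, the best $z$ in Step 1 is found by linear-time median selection on $Ax$.
- Step 2 maintains $Az$. A round costs $O(n)$ plus the degrees of the vertices that change.
- In Step 3 we select the $u$ lowest scores and extract the graph on those vertices. The searches then cost $O(u^4n^{0.1})=o(n)$. Records are stored as changes to $z$.

For Theorem 2, the last line makes $O(u^2)$ comparisons of the number $\lambda$ below with rationals. We count each as one operation. This is the only use of $p$ and $r$.

### 2.1 A Derivation of the Algorithm

Define
$$\theta=\frac12\ln\frac{p(1-r)}{r(1-p)},\qquad \lambda=\frac1{2\theta}\ln\frac{1-r}{1-p}.$$
Expanding the likelihood gives
$$\ln L(z)=\tfrac\theta2\,z^TM_\lambda z+\text{const}=\tfrac\theta2\Big(z^TAz-\lambda\big(\textstyle\sum_iz_i\big)^2\Big)+\text{const}.\tag{1}$$
We have $r\le\lambda\le p$, because $2\theta(p-\lambda)$ and $2\theta(\lambda-r)$ are Kullback–Leibler divergences. By (1), the bisections of largest posterior probability are the minimum bisections.

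Steps 2 and 3 turn a rough solution into an exact optimizer. The rough solution must be cheap and must almost never fail. `Walk` provides one because $K$ blocks offer about $K^2$ steps on fresh edges, while each step loses only a factor of about $K$ in signal. The finer levels supply more steps when the signal is stronger, without our having to know $S$.

**Claim 1.** If `Complete`$(U,j)$ returns a partition, then this partition has the smallest cut among those that agree with $z$ outside $U$ and have $j$ plus signs in $U$.

*Proof.* The task is to maximize $2\sum_{i\in U}h_iy_i+\sum_{i,l\in U}A_{il}y_iy_l$ with $\sum_i y_i$ fixed. For $Q=Q_1$ the quadratic term depends only on the labels of $Q$. The same holds for $Q_2$, by passing to the complement graph.

For $Q_3$, suppose that $h_i>h^*+2|U|$ and $y_i=-1$. Some $l$ has $h_l\le h^*$ and $y_l=1$. Exchanging the two labels gains more than $8|U|$ in the linear term and loses at most $8|U|$ in the quadratic term. So every optimum has $y_i=1$. Likewise it has $y_i=-1$ when $h_i<h^*-2|U|$. Hence the optimum is among the labelings tried. □

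## 3 Analysis of `LinearPart`

We first collect some estimates, then follow the three steps of the algorithm, and finally prove Theorems 2 and 1. We assume $n$ is large, and condition on $\sigma$ unless its randomness is mentioned. Constants are chosen in the order $C_0,\gamma,\kappa$, and then the time limit in Figure 1.

Put
$$\beta=p-r,\quad \alpha=\tfrac{p+r}2,\quad v=\alpha(1-\alpha),\quad w=p(1-p)+r(1-r)=2v-\tfrac{\beta^2}2,$$
and $R=A-\mathrm E A$. Let $\tilde G$ be $G$ if $\alpha\le1/2$, and the complement of $G$ otherwise. Its edge probabilities are at most $4v$, and $\beta\le4v$.

Let $\zeta$ be a Bernoulli($p$) variable minus an independent Bernoulli($r$) variable. It equals $1$ with probability $q_+=p(1-r)$ and $-1$ with probability $q_-=r(1-p)$. Let $Z_\ell$ be a sum of $\ell$ independent copies of $\zeta$, and let $\varphi(t)=\mathrm Ee^{-t\zeta}$. Direct calculation and Jensen's inequality give
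$$\varphi(\theta)=e^{-I},\qquad 1-e^{-I}=(\sqrt{q_+}-\sqrt{q_-})^2=\beta\tanh(\theta/2),\qquad \theta\beta\ge I.\tag{2}$$
The quantity $2(1-e^{-I/2})=(\sqrt p-\sqrt r)^2+(\sqrt{1-r}-\sqrt{1-p})^2$ lies between $\beta^2/(4v)$ and $\beta^2/(2v)$. Together with (2), this gives
$$\beta^2/v\le4I,\qquad \beta^2/v\ge I\ \text{ if }I\le3,\qquad \beta n\ge\tfrac12\min(S,n).\tag{3}$$
If $z$ differs from $\sigma$ at $x$ vertices, independence gives
$$\Pr[L(z)\ge L(\sigma)]\le \mathrm E\sqrt{L(z)/L(\sigma)}=e^{-x(N-x)I/2}.\tag{4}$$

We use two standard facts about signed sums of independent Bernoulli variables. Their mass functions and distribution functions are log-concave. Also, if the variance is $\varsigma^2$, every atom has mass at most $1/\varsigma$. The latter follows by integrating the bound $e^{-\varsigma^2(1-\cos t)}$ on the characteristic function.

**Proposition 1.** For a sum over at most $M$ distinct vertex pairs with fixed weights $|c_{ij}|\le2$, and any $t>0$,
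$$\Pr\Big[\,\Big|\sum c_{ij}R_{ij}\Big|\ge t\beta\Big]\le2\exp\big(-cIt\ln(1+t/M)\big).$$

*Proof.* We use the inequality $\ln(1+ax)\ge a\ln(1+x)$ for $0\le a\le1$. It lets us assume $|c_{ij}|\le1$. The variance is then at most $2Mv$, and Bennett's inequality gives the exponent
$$\frac{t\beta}2\ln\Big(1+\frac{t\beta}{2Mv}\Big)\ge\frac{\beta^2}{8v}\,t\ln(1+t/M).$$
By (3) this settles the case $I\le3$.

If $I>3$, then $r,1-p\le e^{-I/2}$ and $\beta\ge1/2$. The Kearns–Saul inequality [BK13] bounds the moment generating function of a centered Bernoulli($q$) variable at $s$ by $\exp\big(\frac{(1-2q)s^2}{4\ln((1-q)/q)}\big)$. For $q\in\{p,r\}$ this is at most $e^{s^2/I}$. Chernoff's method now gives the exponent $It^2/(16M)$, which suffices. □

Until Claim 10 we assume $S\ge0.9\ln n$. An event is *negligible* if its probability is at most $n^{-cS}$. A union of $n^{O(1)}$ such events, with a common $c$, is again negligible. Let $\gamma\le1/100$ be a small constant, and put
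$$g=\gamma\beta n,\qquad k=\lceil(\gamma/300)\ln n\rceil .$$
By (3), $k\le g/100$. Also $2k\le0.1\log_2n$.

**Claim 2.** Outside a negligible event, $r+\beta/6\le a\le p$, and $\deg(X)\le Cpn(|X|+k)$ for all $X\subseteq V$. In particular, $m\ge cpn^2\ge c\,n\min(S,n)/2$.

*Proof.* The mean of $a$ lies in $[r+\beta/3,\,p-\beta/3]$. By Proposition 1, a deviation of $\beta/6$ has probability at most $2e^{-cnS}$.

For a set of size $x$, apply Proposition 1 with $M=Nx$ and $t=C_1N(x+k)$. The resulting bound $2e^{-cC_1(x+k)S}$ absorbs the $N^x$ choices of the set when the constant $C_1$ is large. □

### 3.1 The first step

The next claim shows that a vote responds to even a very small bias.

**Claim 3.** Let $\xi$ be a symmetric log-concave integer variable independent of $Z_\ell$, and let $\varsigma^2\ge\max(1,\mathrm{Var}(Z_\ell+\xi))$. Then
$$\mathrm E\,\mathrm{sg}(Z_\ell+\xi)\ge\tfrac18\min(1,\ell\beta/\varsigma).$$

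*Proof.* Put $\mu=\ell\beta$ and $\Delta=4\max(\varsigma,\mu)$. The odd function $\psi(j)=\mathrm E\,\mathrm{sg}(j+\xi)$ equals $\Pr[-j<\xi\le j]$ for integers $j\ge0$. It is nondecreasing and concave there, and $\psi(\lceil2\varsigma\rceil)\ge3/4$ by Chebyshev's inequality. Hence
$$\psi(j)\ge\tfrac34\min(1,j/\Delta)\ge\tfrac34\big(j/\Delta-j^3/\Delta^3\big).$$
The weights $\Pr[Z_\ell=j]-\Pr[Z_\ell=-j]$ are nonnegative for $j>0$, since $q_+>q_-$. Summing against them gives
$$\mathrm E\,\mathrm{sg}(Z_\ell+\xi)\ge\tfrac34\big(\mu/\Delta-\mathrm EZ_\ell^3/\Delta^3\big).$$
The third cumulant $q(1-q)(1-2q)$ of a Bernoulli($q$) variable is 1-Lipschitz in $q$, so that of $Z_\ell$ is at most $\mu$. Thus $\mathrm EZ_\ell^3\le\mu(1+3\varsigma^2+\mu^2)\le5\mu\Delta^2/16$, and the claim follows. □

**Claim 4.** Suppose $S\le n^{0.55}$, and let $\Lambda$ be the vertex set of the last block of `Walk`. Then $|\Lambda|I\ge c/\kappa$. Outside a negligible event, the returned vector satisfies $|\langle x,\sigma\rangle|\ge|\Lambda|/400$.

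*Proof.* *The relevant levels.* By Claim 2 we have $m\ge c_1nS$ outside a negligible event, for a constant $c_1\le1$. Let $j^*$ be the largest integer with $16^{j^*}\le\max(1,c_1S/\ln n)$, so that $J\ge j^*$. There are $O(\ln n)$ possible values of $J$. By a union bound it suffices to analyze the walk with an arbitrary fixed $J\ge j^*$ imposed.

Level $j^*$ has at least $16^{j^*}K^2=\Omega(S\ln n)$ steps. Every block size $b\ge b_{j^*}$ satisfies
$$b\ge n^{0.58}\ge S\ln n,\qquad bI\ge c/\kappa .$$
Put $s=b\beta^2/w$. Since $I=o(1)$, (3) gives $v\le w\le2v$ and $bI/2\le s\le16bw$. So $s$ and $bw$ exceed any desired constant once $\kappa$ is small.

Call a couple *mixed* if its two planted labels differ. Here we use the randomness of $\sigma$. With independent uniform labels, a block has fewer than $b/3$ mixed couples with probability at most $e^{-b/18}$. Conditioning on balance costs a factor of at most $N+1$. So we may fix $\sigma$ such that at least a third of the couples are mixed in every block of level at most $j^*$.

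*One step.* Consider a step within these levels, from a block of size $b$ to one of size $b'\ge b$, and condition on the past. Put $\omega=\langle x,\sigma\rangle/2$, and assume by symmetry that $\omega\ge0$. Let $\omega'$ be the new value before any reset.

Only mixed couples contribute to $\omega'$. Since the step uses fresh pairs, their contributions are independent copies of $\mathrm{sg}(\sum_jx_j\sigma_j\zeta_j)$, where the $\zeta_j$ are independent copies of $\zeta$. The inner sum is $Z_{2\omega}$ plus an independent symmetric log-concave variable. Its variance lies in $[bw/5,\,2bw]$.

Each contribution is therefore nonzero with probability at least $1/2$. By Hoeffding's inequality, a reset has probability at most $e^{-cb'}$. Claim 3 gives
$$\mathrm E\omega'\ge\frac{b'}{24}\min\Big(1,\frac{\omega\sqrt{2s}}b\Big).\tag{5}$$
Call a state *aligned* if $|\omega|\ge b/400$. By (5) and Hoeffding's inequality, an aligned state is followed by an aligned state except with probability $e^{-cb'}$, which is negligible. It remains to show that the walk becomes aligned during level $j^*$.

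*Becoming aligned.* Let $b=b'=b_{j^*}$, $y=|\omega|/\sqrt b$ and $\Phi=1/(1+y)$. Define $\Phi'$ from $\omega'$ in the same way. From any state,
$$\mathrm E\omega'^2\ge b/6,\qquad \mathrm E\omega'^4\le8(\mathrm E\omega')^4+Cb^2=O\big((\mathrm E\omega'^2)^2\big).$$
By the Paley–Zygmund inequality, $\mathrm E\Phi'\le1-2y_0$ for a constant $y_0\in(0,1/2)$ that does not depend on $\kappa$. If $y<y_0$, it follows that $\mathrm E\Phi'\le(1-y_0)\Phi$.

Now let $y_0\le y<\sqrt b/400$. For large $s$, (5) shows that $d=|\mathrm E\omega'|/\sqrt b\ge8(1+y)$. Since $\mathrm{Var}\,\omega'\le b$, Chebyshev's inequality gives
$$\mathrm E\Phi'\le 2/d+4/d^2\le\Phi/2 .$$
We always have $\Phi\ge1/(1+\sqrt b)$, so resets add only $o(\Phi)$ to these expectations. Thus every step from a state that is not aligned multiplies the expected potential by at most $1-y_0/2$. The probability of $\ell$ steps without alignment is at most $(1+\sqrt b)(1-y_0/2)^\ell$. For $\ell=\Omega(S\ln n)$ this is negligible. □

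**Claim 5.** Suppose $S>n^{0.55}$. Outside a negligible event, some vector returned by `TwoRounds` satisfies $|\langle x,\sigma\rangle|\ge|\Lambda|/2$.

*Proof.* Call a root $o$ *good* if $\sigma_o\langle y,\sigma\rangle\ge\beta n/2$ and $\|y\|^2\le16vn$. Let $\bar\sigma=o(1)$ be the average of $\sigma$ on $B$. Then $\sigma_o\langle y,\sigma\rangle=\sigma_o\sum_{j\in B}A_{oj}(\sigma_j-\bar\sigma)$ has mean $(1-o(1))\beta n$. Also, $\|y\|^2$ is at most the number of $\tilde G$-neighbors of $o$ in $B$, whose mean is at most $8vn$. By Proposition 1, a root fails to be good with probability at most $4e^{-cS}$. The roots are independent, so the event that none is good is negligible.

Condition on the edges between the roots and $B$, and fix a good root. Since $\sum_jy_j=0$, the variables $\sigma_o\sigma_i\sum_jA_{ij}y_j$, $i\in\Lambda$, have mean at least $\beta^2n/4$. They are independent and have variance at most $32v^2n$. Each is nonpositive with probability at most $\varepsilon=2e^{-cS\min(I,1)}$. For $I\le3$ this follows from Bernstein's inequality and (3), and for $I>3$ from Proposition 1.

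The probability that a quarter of them are nonpositive is at most $2^{|\Lambda|}\varepsilon^{|\Lambda|/4}$. This is negligible, because $S\min(I,1)\ge n^{0.1}$ and $|\Lambda|\min(I,1)\ge\ln n$. □

From now on we follow the pass to which Claim 4 or Claim 5 applies. The other pass can only add records.

**Claim 6.** Outside a negligible event, the bisection found in Step 1 differs from $\sigma$ or from $-\sigma$ in at most $\gamma n/4$ places.

*Proof.* Let $\delta=\gamma/3200$. For a bisection $z$ and a vector $x\in\{-1,0,1\}^\Lambda$, the mean of $z^TAx$ is $\frac\beta2\langle z,\sigma\rangle\langle x,\sigma\rangle-p\langle z,x\rangle$. By Proposition 1,
$$\big|z^TAx-\tfrac\beta2\langle z,\sigma\rangle\langle x,\sigma\rangle\big|\le\delta\beta n|\Lambda|$$
holds for all such $z,x$, except with probability $2\cdot6^N\exp(-c\delta^2n|\Lambda|I)$. For small $\kappa$, the quantity $|\Lambda|I$ is large enough in both passes to make this $e^{-\Omega(S|\Lambda|)}$, which is negligible.

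Let $\omega\ge|\Lambda|/400$ be the largest value of $|\langle x,\sigma\rangle|$ in the list. Compare the chosen pair with that vector and $\pm\sigma$. We get $|\langle z,\sigma\rangle|\,\omega\ge N\omega-4\delta n|\Lambda|$, so $|\langle z,\sigma\rangle|\ge N-\gamma n/2$. □

### 3.2 The second and third steps

The *margin* of a vertex is $D_i=\sigma_i(A\sigma)_i$. Its mean is $\beta n-p$. For a large constant $C_0\ge20$, we call the parameters *far* if $S>C_0\ln n$ and *near* otherwise. Near parameters are *dense* if $v\ge n^{-1/2}$ and *sparse* otherwise. In the dense case, (3) gives $\beta n\ge\sqrt{nvS}\ge n^{1/4}$.

We will use the following *splitting*. Let $n'=n-\lceil n^{0.95}\rceil$, and let $Y$ contain $n-n'$ vertices from each planted side. For $i\in Y$ write $D_i=D_i'+\rho_i$, where $D_i'$ comes from the pairs leaving $Y$. The $D'_i$ are independent copies of $Z_{n'}$, and they are independent of the graph on $Y$.

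**Claim 7.** There is a number $T\ge2g$, equal to $\beta n/2$ in the far case, such that the set $W=\{i:D_i\le T+4g\}$ of *weak* vertices has the following properties outside a negligible event.

(a) In the far case, $|W|<k$.

(b) In the near case, $|W|\le n^{0.108}$, and each planted side has a vertex with $D_i\le T-2$.

(c) In the dense case, every interval of length $8u$ contains $\sigma_iD_i$ for fewer than $k$ weak vertices $i$.

(d) In the sparse case, every set $X$ with $|X|\le u$ spans fewer than $100|X\setminus W|+k$ edges of $\tilde G$.

*Proof.* For (a), suppose that $k$ given vertices are weak. Then the sum of their margins is at least $0.3k\beta n$ below its mean. By Proposition 1 this has probability at most $2e^{-ckS}$, with $c$ independent of $\gamma$. We choose $C_0$ so large that half of this exponent absorbs the $N^k$ choices of vertices.

For the rest of the proof the parameters are near, so $I=o(1)$.

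*Choice of $T$.* Let $\Psi(x)=\Pr[Z_{n'}\le x]$. Let $\tau$ be the largest integer with $\Psi(\tau)\le n^{-0.897}$, and put $T=\tau+2g$.

We first show that $\tau\ge\tau_0:=\lfloor10^{-4}\beta n\rfloor$. Let $\theta'=\min(\theta,10)$. By (2), $\theta'\beta\le11I$. If $\theta>10$, then (2) also gives
$$\varphi(\theta')-\varphi(\theta)=\big(\sqrt{q_+e^{-10}}-\sqrt{q_-e^{10}}\big)^2\le q_+e^{-10}\le10^{-4}I .$$
So $\varphi(\theta')\le e^{-0.999I}$ in either case. Chernoff's bound yields
$$\Psi(\tau_0)\le e^{0.0011S-0.999n'I}\le e^{-0.997S}\le n^{-0.897},$$
as required.

Tilt the law of $Z_\ell$ by the density $e^{\ell I-\theta Z_\ell}$. The tilted law is symmetric and log-concave, so $0$ is a mode. This gives, for all $p,r$ and $\ell$,
$$\Pr[Z_\ell=0]\ge e^{-\ell I}/(2\ell+1).\tag{6}$$
By concavity of $\ln\Psi$, every increment $\ln\Psi(x)-\ln\Psi(x-1)$ with $x>\tau$ is therefore at most
$$\eta:=(S+\ln3n)/\tau_0=O\big(C_0\ln n/(\beta n)\big).$$
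Choose $\gamma$ so small that $8g\eta\le0.001\ln n$. With $x_1=\tau+\lfloor8g\rfloor$ and $\pi=n^{-0.896}$, we obtain $\Psi(x_1)\le\pi$ and $\Pr[Z_{n'}=x_1]\le\eta\pi$.

A mode of $Z_{n'}$ has mass at least $c/\sqrt n>\pi$ by Chebyshev's inequality, so it exceeds $x_1$. Hence $\Pr[Z_{n'}=x]\le\eta\pi$ for every $x\le x_1$.

*A joint bound.* Use the splitting. Let $F\subseteq Y$, and let $H$ be a set of pairs in $Y$ such that each vertex of $F$ lies in at most $1000$ of them. Condition on any values of $A$ on $H$. Then $|\mathrm E\rho_i|\le g/2$ for $i\in F$.

For nonempty $F'\subseteq F$, apply Proposition 1 to $\sum_{i\in F'}\rho_i$, with $t=|F'|\gamma n/2$ and $M=|F'||Y|$. Since $t/M\ge n^{0.04}$,
$$\Pr[\rho_i<-g\text{ for all }i\in F']\le n^{-cS|F'|}\le n^{-3|F'|}.\tag{7}$$
The same holds with $\rho_i>g$.

A weak vertex with $\rho_i\ge-g$ has $D'_i\le x_1$. Condition on the graph on $Y$, and sum over the possible sets $\{i\in F:\rho_i<-g\}$. Since $n^{-3}\le\pi\min(1,\eta)$, we get for any nonempty sets of integers $\mathcal J_i$
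$$\Pr[i\in W\text{ and }D_i\in\mathcal J_i\text{ for all }i\in F]\le\prod_{i\in F}2\pi\min(1,\eta|\mathcal J_i|).\tag{8}$$
Every set of at most $u$ vertices lies in some $Y$, so (8) applies to all the sets below.

*Proof of (b).* For $\ell=\lceil n^{0.108}\rceil$, (8) gives $\Pr[|W|\ge\ell]\le(2eN\pi/\ell)^\ell$, which is negligible.

Next fix $Y$ and a side. Since $\Psi(\tau+1)>n^{-0.897}$, some vertex of $Y$ on that side has $D'_i\le\tau+1$, except with probability $\exp(-n^{0.05})$. By independence and (7), the first such vertex has $\rho_i\le g$ outside a negligible event. Its margin is then at most $\tau+1+g\le T-2$.

*Proof of (c).* Here $\eta\le n^{-0.24}$, and it suffices to consider $3N$ intervals with integer endpoints. By (8), the failure probability is at most
$$3N\big(2N\pi\eta(8u+1)\big)^k\le3N(Cn^{-0.026})^k .$$
This is negligible, since $S\le C_0\ln n$.

*Proof of (d).* Let $H$ be the set of $\tilde G$-edges spanned by a violating set, and let $\ell=|H|\ge k$. Discard isolated vertices. Let $F$ consist of the weak vertices of $H$-degree at most $1000$. Then $|F|\le2\ell$, and there are at most $\ell/100+\ell/500$ other vertices.

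Choose the sizes of the two vertex classes, then the vertices, and then $H$. By (8), the probability that such a configuration occurs is at most
$$(u+1)^2\,(2N\pi)^{2\ell}\,N^{0.012\ell}\,(4u^2n^{-1/2})^\ell\le(u+1)^2(Cn^{-0.06})^\ell .$$
The sum over $\ell\ge k$ is negligible. □

For $X\subseteq V$, define the set of vertices *influenced* by $X$ as
$$\mathrm{Inf}(X)=\Big\{i:\ \Big|\sum_{j\in X}R_{ij}\sigma_j\Big|>g/2\Big\}.$$
Suppose $z$ differs from $\sigma$ exactly on $X$, where $|X|\le\gamma n/4$. For any $a\in[r,p]$ we have $\sigma_i(M_a\sigma)_i=D_i+a$, and $|\mathrm EA_{ij}-a|\le\beta$ for $i\ne j$. Therefore
$$|\sigma_i(M_az)_i-D_i|\le1+g+2\beta|X|\le2g\qquad\text{for }i\notin\mathrm{Inf}(X).\tag{9}$$

**Claim 8.** Outside a negligible event, $|\mathrm{Inf}(X)|\le|X\setminus W|/2$ for every $X\subseteq V$.

*Proof.* We first show that $|\mathrm{Inf}(X)|\le|X|/8+k$ for all $X$. A violation with $|X|=x\ge1$ gives $\ell=\lfloor x/8\rfloor+k+1$ vertices $i$ and signs $\epsilon_i$ with
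$$\sum_i\epsilon_i\sum_{j\in X}R_{ij}\sigma_j>\ell g/2 .$$
For a fixed choice, Proposition 1 with $M=\ell x$ bounds the probability by $2\exp(-c\gamma^2\ell S\ln(1+N/x))$. The number of choices is
$$\binom Nx\binom N\ell2^\ell\le\exp\big(C\ell\ln(1+N/x)\big).$$
Since $S\to\infty$ and $\ell\ge k$, the union is negligible.

Now assume also the properties in Claim 7, and let $y=|X\setminus W|$. If $y\ge|W|+4k$, then $|X|/8+k\le y/2$ and we are done. Otherwise $|X|\le2|W|+4k$. In the far and dense cases this is at most $g/2$, so $\mathrm{Inf}(X)$ is empty.

In the sparse case, $|X\cup\mathrm{Inf}(X)|\le u$. Each influenced vertex has at least $g/2-4v|X|\ge g/4$ neighbors in $X$ in the graph $\tilde G$. If $\ell=|\mathrm{Inf}(X)|\ge1$, then (d) gives
$$\ell g/8\le100(y+\ell)+k\le100y+\ell(100+g/100).$$
Since $g\to\infty$, this implies $\ell\le y/2$. □

We now assume the conclusions of Claims 2, 6, 7 and 8. We choose the sign of $\sigma$ to match the result of Step 1. This does not change $D_i$, $W$ or $\mathrm{Inf}$.

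**Claim 9.** Let $X$ be the set where $z$ differs from $\sigma$ after Step 2, and let $U=\{i:f_i\le T+2g\}$.

(a) $\mathrm{Inf}(X)=\emptyset$, and $D_i\le2g$ for all $i\in X$.

(b) For every partition that agrees with $z$ outside $U$, some record has the same side sizes and no larger cut.

(c) The pass ends within its time limit.

*Proof.* (a) Let $X_t$ be the set of errors after $t$ rounds. By (9), $X_{t+1}\subseteq\{i:D_i\le2g\}\cup\mathrm{Inf}(X_t)$. Claim 8 and induction give
$$|X_t\setminus W|\le2^{-t}\gamma n/4,\qquad |X_t|\le\gamma n/4 .$$
So $X_t\subseteq W$ and $\mathrm{Inf}(X_t)=\emptyset$ for $t\ge\lceil\log_2N\rceil$. One more round gives (a).

(b) By (9), a correctly labeled vertex of $U$ has $D_i\le T+4g$. Thus $U\cup X\subseteq W$, and $U$ is a prefix of size at most $u$. By Claim 1 it suffices to show that one of $Q_1,Q_2,Q_3$ has size at most $2k$.

In the far case, $|U|<k$. In the sparse case, $U$ spans fewer than $k$ edges of $\tilde G$, so $Q_1$ or $Q_2$ has size at most $2k$. In the dense case, $|h_i-\sigma_iD_i|\le2|W|\le2u$. So the values $\sigma_iD_i$ for $i\in Q_3$ lie in an interval of length $8u$, and $|Q_3|<k$.

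(c) By Claim 2, $n\ln n=O(m)$, and the set $\Lambda$ of `TwoRounds` has $\deg(\Lambda)=O(m/\ln n)$. Moreover,
$$\sum_t\deg(X_t)\le Cpn\sum_t(|W|+2^{-t}n+k)=O(m).$$
The remark in Section 2 now bounds the time by $O(n+m)$. □

### 3.3 Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Let $z^*$ be a most likely partition, signed so that the set $X^*$ where it differs from $\sigma$ has size at most $n$. By (4), $|X^*|\le\gamma n/4$ except with probability $2^Ne^{-\gamma nS/8}$, which is negligible.

Moving a single vertex cannot increase (1), so $z^*_i(M_\lambda z^*)_i\ge0$ for all $i$. By (9), $X^*\subseteq W\cup\mathrm{Inf}(X^*)$. Claim 8 then forces $X^*\subseteq W$ and $\mathrm{Inf}(X^*)=\emptyset$.

Hence (9) holds at every vertex, both for $M_az$ and for $M_\lambda z^*$. These two vectors therefore differ by at most $4g$ in each coordinate. If $z_i\ne z_i^*$, it follows that $f_i\le4g\le T+2g$. So $z^*$ agrees with $z$ outside $U$. By Claim 9(b) and (1), a most likely partition is recorded. □

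For Theorem 1 we need the size of $\mathrm{Err}^*$. We now drop the assumption on $S$.

**Claim 10.** For all $p,r$,
$$\frac{e^{-2(n-1)I}}{8n}\le\mathrm{Err}^*\le Cn^2e^{-2(n-1)I}.$$
If $S<0.9\ln n$, then $\mathrm{Err}^*\ge1-O(n^{-0.03})$.

*Proof.* For the lower bound, choose a random vertex from each side and reveal all other labels. Two equally likely bisections remain. Their likelihoods tie with probability $\Pr[Z_{2n-2}=0]$, and every estimator then errs with probability $1/2$. Now apply (6).

For the upper bound we may assume $I\ge I_0:=(\ln n)/(n-1)$. Apply (4) to all bisections, and use $j(n-j)\ge n-1$ on the excess $I-I_0$. This gives
$$\mathrm{Err}^*\le\sum_{1\le j\le n/2}\binom nj^2e^{-2j(n-j)I}\le n^2e^{-2(n-1)I}\sum_{1\le j\le n/2}\Big(\frac{e\,n^{(j-1)/(n-1)}}j\Big)^{2j}.$$
The base in the last sum is at most $e^2/j$ for $j\le n/\ln n$, and it is $o(1)$ for larger $j$. So the sum is bounded.

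Finally let $S<0.9\ln n$. Under the tilt used for (6), $Z_{n'}$ is symmetric with variance $\varsigma^2=2n'e^I\sqrt{q_+q_-}$. By (2), $1-e^{-I}=4\sqrt{q_+q_-}\sinh^2(\theta/2)$, so $\theta^2\varsigma^2\le2n'(e^I-1)\le3S$. Undoing the tilt and using Jensen's inequality,
$$\Pr[Z_{n'}\le0]\ge\tfrac12e^{-S-\sqrt{3S}}\ge n^{-0.91}.$$
Use the splitting. By Chebyshev's inequality, with probability $1-O(n^{-0.04})$ each side of $Y$ has at least $\ell=\lceil n^{0.03}\rceil$ vertices with $D'_i\le0$. Match them into $\ell$ pairs with opposite labels.

Swapping a pair $i,j$ multiplies the likelihood by $e^{-2\theta(D_i'+D_j')}\Gamma\ge\Gamma$, where $\Gamma$ is the likelihood ratio of the graph on $Y$. This ratio is independent of the $D'_i$, and it satisfies $\mathrm E\Gamma=1$ and $\mathrm E\sqrt\Gamma\ge e^{-|Y|I}$. Hence
$$\Pr[\Gamma<1/4]\le4\,\mathrm E(1-\sqrt\Gamma)^2\le8|Y|I\le n^{-0.04}.$$
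By Markov's inequality, with probability $1-O(n^{-0.04})$ at least half of the swaps have likelihood at least $L(\sigma)/4$. The posterior probability of $\sigma$ is then at most $8/\ell$. So every estimator succeeds with probability at most $8/\ell+O(n^{-0.04})$. □

*Proof of Theorem 1.* If $S<0.9\ln n$, the first inequality follows from Claim 10. So let $S\ge0.9\ln n$.

Let $\mathcal B$ be the event that $\sigma$ is a minimum bisection and the output is not. Given $G$, the algorithm loses nothing against the best estimator if it outputs a minimum bisection. Otherwise it loses at most the posterior probability of one minimum bisection. Hence
$$\Pr[\texttt{LinearPart}\text{ misses }\sigma]-\mathrm{Err}^*\le\Pr[\mathcal B].\tag{10}$$

Assume the conclusions of Claims 7 and 9. If $D_i\ge-T$ for all $i\in X$, then (9) gives $X\subseteq U$. By Claim 9(b), the output then has a cut no larger than that of $\sigma$, so $\mathcal B$ does not occur.

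Consider the near case, and suppose $\sigma$ is a minimum bisection. Swapping vertices $i,j$ on opposite sides changes the cut by $D_i+D_j+2A_{ij}$, which must be nonnegative. By Claim 7(b), $D_i\ge-T$ for every $i$. So $\mathcal B$ is negligible.

Consider the far case. The record $z$ and the one-vertex move exclude $\mathcal B$ when $|X|\le1$. Thus $\mathcal B$ requires distinct vertices $i,j$ with $D_i<-T$ and $D_j\le2g$. Remove a balanced set of four vertices containing $i$ and $j$. The remaining vertices contribute a copy of $Z_{2n-4}$ to $D_i+D_j$, and the removed ones contribute at least $-6$. Since $T-2g-6\ge0.45\beta n$, (2) bounds the probability for a given $i,j$ by
$$\Pr[Z_{2n-4}\le-0.45\beta n]\le e^{-(2n-4)I-0.45\theta\beta n}\le e^{-2.4S}.$$
So $\Pr[\mathcal B]\le4n^2e^{-2.4S}+n^{-cS}$, where $S>20\ln n$.

In both cases, the bound $\mathrm{Err}^*\ge e^{-2S}/(8n)$ gives $\Pr[\mathcal B]\le e^{-S/5}\,\mathrm{Err}^*$. With (10), this proves both stated factors. The last inequality of the theorem follows from Claim 10. □

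## 4 A Lower Bound and Concluding Remarks

The randomized Exponential Time Hypothesis states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $\ell$ variables in time $O(2^{\delta\ell})$. The same then holds for Max-Cut on multigraphs with $\ell$ vertices and edges in total. This follows from the sparsification lemma [IPZ01] and the standard linear-size reductions through Not-All-Equal-SAT [Pap94]. We show that a hard instance of logarithmic size appears in $G$ with probability $n^{-O(S)}$.

*Proof of Theorem 3.* Suppose that some polynomial-time algorithm fails with probability below $n^{-C'S}$ for every $C'$ and all sufficiently large $n$.

*The gadget.* Take a Max-Cut instance and subdivide each edge twice. This raises the maximum cut by twice the number of edges and makes the graph 3-colorable. Let $F$ consist of two identically colored copies of the result. Its number of vertices $\nu$ is linear in the size of the instance.

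Let $H$ join two vertices when they have different colors and are not adjacent in $F$. For a labeling $y$ with sums $y^{(1)},y^{(2)},y^{(3)}$ on the color classes,
$$y^TA_Hy-\lambda\Big(\sum_iy_i\Big)^2=(1-\lambda)\Big(\sum_{t}y^{(t)}\Big)^2-\sum_t\big(y^{(t)}\big)^2-y^TA_Fy\le-y^TA_Fy,\tag{11}$$
because $\lambda\ge2/3$. Equality holds when the two copies have opposite labels. So every maximizer of the left side is a maximum cut of $F$.

*Planting the gadget.* Fix $\varepsilon>0$ and put $n=\lceil2^{\varepsilon\nu}\rceil$ and $n_1=n-\nu/2$. Let $V'$ be $V$ without its first $\nu$ vertices. Let $\mathcal E$ be the event that:

- $\sigma$ is balanced on $V'$;
- the first $\nu$ vertices induce $H$;
- each of them has exactly $\lfloor pn_1\rfloor$ neighbors on each planted side of $V'$.

The first condition has probability at least $4^{-\nu}$. Given $\sigma$, the second has probability at least $10^{-\nu^2}$. For the third we use the standard bound
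$$\Pr[\mathrm{Bin}(n_1,q)=t]\ge\frac1{n_1+1}\exp\Big(-\frac{n_1(t/n_1-q)^2}{q(1-q)}\Big).$$
By (3), each of the $2\nu$ independent counts has the required value with probability at least $e^{-CS}$. Since $\nu\le\varepsilon^{-1}\log_2n$, we obtain $\Pr[\mathcal E]\ge n^{-C_\varepsilon S}$ for a constant $C_\varepsilon$. Consequently the algorithm succeeds with probability $1-o(1)$ conditionally on $\mathcal E$.

Given $\mathcal E$, the graph on $V'$ is an ordinary planted graph, and the prescribed neighborhoods are uniform subsets. We can therefore sample the conditional law in time $n^{O(1)}$, up to total variation distance $o(1)$.

*Reading off the cut.* Suppose a most likely partition differs from $\sigma$ on $x$ vertices of $V'$, where $1\le x\le n_1$ after a choice of sign. Correcting these vertices changes the log-likelihood of the pairs meeting the gadget by at most $C\beta\nu x$. Apply the identity in (4) to the graph on $V'$, together with Markov's inequality. The conditional probability that such a partition exists is at most
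$$\sum_{x\ge1}N^x\exp(-xn_1I/2+C\beta\nu x)=o(1).$$
Here we used $S\ge3\ln n$, and $\beta\nu=o(S)$, which follows from (3).

So with probability $1-o(1)$ the output agrees with $\sigma$ on $V'$. Each gadget vertex has equally many neighbors on the two sides, so (1) reduces to the left side of (11). The output therefore gives a maximum cut of $F$, in total time $2^{O(\varepsilon\nu)}$. Since $\varepsilon$ was arbitrary, this contradicts the hypothesis. □

Our results are asymptotic. The constants in the proofs are large, and we make no claim about performance on graphs of practical size.

Several questions remain. The constant $0.9$ in Theorem 2 has not been optimized. Theorem 3 covers only dense graphs, and a smaller failure probability may be attainable on sparse ones. Theorem 2 also has no counterpart here for the Graph Bisection problem, where the balance constraint can force vertices with large margins to move. We do not know the best failure probability of a polynomial-time algorithm for that problem.
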